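# A fully polynomial approximation scheme for mixed-integer fractional programs with positive cubic denominators in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the minimization of a sum of polynomial ratios over the mixed-integer points of a polytope. We prove that, for a fixed number of variables, the problem has a fully polynomial-time approximation scheme whenever every denominator has degree at most three and is positive at the feasible points. No convexity is assumed, and the number of ratios and the degrees of the densely encoded numerators are part of the input. The error is relative to the range of the objective. It is relative to the optimal value if the numerators are also positive and of degree at most three. The main step is a branch-and-merge procedure that covers the feasible points by polynomially many polytopes on which all denominators are nearly constant. For positive quasiconvex denominators of fixed degree, arbitrarily many continuous variables are allowed, provided that the number of integer variables and the number of linear forms in the objective are fixed. Unless P = NP, degree three cannot be raised to four and positivity cannot be weakened to nonvanishing, already for one ratio in two integer variables.

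**Keywords:** mixed-integer nonlinear fractional program; sum of ratios; global optimization; approximation scheme; computational complexity

**Mathematics Subject Classification:** 90C11, 90C26, 90C32, 90C60

## 1. Introduction

Sums of ratios appear when a plan is judged by several rates at once, as in hospital fee setting [20] and transportation [25]. In such models some decisions are often indivisible.

For continuous variables and a fixed number of positive linear ratios, a fully polynomial-time approximation scheme (FPTAS) is known [10, 22]. Ge and Jiao [13] treated linear ratios with mixed-integer variables. They branch on the reciprocals of the denominators and solve a mixed-integer linear program (MILP) at each node. Their iteration bound depends on the magnitudes of the data and is exponential in the number of ratios. They identify this exponential growth as a limitation, and they propose the mixed-integer *nonlinear* fractional program as the next problem. Global optimization of quadratic fractional problems with bound constraints is studied in [18].

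Much more is known when there are no denominators. In fixed dimension, De Loera, Hemmecke, Köppe and Weismantel [5, 6] gave an FPTAS for mixed-integer polynomial optimization, with error relative to the range of the objective. Hildebrand [14] recently found a short proof. Del Pia [7, 8] obtained such guarantees for classes of quadratic objectives with many continuous variables. Hildebrand, Weismantel and Zemmer [15] obtained multiplicative guarantees for certain structured functions, including some indefinite quadratic forms, from the subdivision of Papadimitriou and Yannakakis [23]. Exact minimization over the integer points of a polytope is polynomial for cubics in the plane [9]. It is now also known to be polynomial in every fixed dimension, for quadratics by Ari and Hildebrand [1] and Wei [26], and for cubics by Ari and Hildebrand [2].

A single ratio of cubics in integer variables reduces to [2] by bisection on its value, but this reduction fails for a sum. Branching on the values of the denominators also meets an obstacle. Deciding whether a node $t\le g(x)\le T$ contains a feasible point is NP-hard for one quadratic $g$ in two integer variables [19]. To our knowledge, no FPTAS was known even for two ratios of positive indefinite quadratics in a fixed number of integer variables.

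We consider the problem

$$
\text{(NFP):}\quad
\begin{cases}
\min\ f(x)=F(Bx),\qquad F(y)=\displaystyle\sum_{i=1}^p\frac{h_i(y)}{g_i(y)},\\[2mm]
\text{s.t. }\ x\in\chi=\{x\in\mathbb R^{n_a}\times\mathbb Z^{n_q}\mid Ax\le b\}.
\end{cases}
$$

Here $n=n_a+n_q$, the matrix $B$ has $r$ rows, $h_i$ and $g_i$ are polynomials in $r$ variables, and all data are rational. One may always take $B=I$. As in [13], the set $\chi$ is nonempty and bounded, and $g_i(Bx)>0$ is assumed only for $x\in\chi$. A denominator may therefore vanish or be negative between feasible points. We write $f_{\min}$ and $f_{\max}$ for the extreme values of $f$ on $\chi$.

As an illustration, each department in the fee model of [20] contributes one ratio of Medicare charges to total charges. Suppose that all fees are affine functions of a few linearly constrained tariff parameters, and that volumes respond affinely to fees. Then numerators and denominators are quadratic, $n$ is small, and $p$ is large.

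The main contributions are as follows.

(1) For fixed $n$ and positive denominators of degree at most three, we find $\hat x\in\chi$ with $f(\hat x)-f_{\min}\le\epsilon(f_{\max}-f_{\min})$ in time polynomial in the input length and $1/\epsilon$. The number of ratios and the signs and degrees of the numerators are unrestricted. If the numerators are also positive and of degree at most three, then $f(\hat x)\le(1+\epsilon)f_{\min}$ (Theorem 3.2).

(2) The scheme rests on a covering theorem. For fixed $n$ and any list of cubics that are positive on $\chi$, one can cover $\chi$ by polytopes on which every cubic of the list varies by a factor of at most $1+\eta$, in time polynomial in the input length and $1/\eta$ (Theorem 3.1).

(3) Both results also hold for positive concave or quasiconvex polynomials of any fixed degree. In the quasiconvex case, only $n_q$ and $r$ need to be fixed.

(4) Approximation becomes NP-hard for one positive quartic denominator, or one nonvanishing quadratic denominator, in two integer variables. It also becomes NP-hard for one positive concave quadratic denominator when $n_a$ is unrestricted (Theorem 4.1).

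Several ingredients come from earlier work. The reflecting cells in Lemma 2.2 are due to Cook, Hartmann, Kannan and McDiarmid [4], and their use for quadratics and cubics is due to [1, 2]; see also [26]. Markov's inequality was used for range-relative optimization in [14, 24], and barycentric rounding in [6]. The hardness proofs adapt constructions from [5, 19, 21]. The new steps are Theorem 2.1, which controls a polynomial on a whole parallelepiped around suitable feasible points where it is small, and the merging procedure built on it.

Section 2 decomposes the feasible set and proves the estimates we need. Section 3 gives the algorithm and its analysis. Section 4 presents the hard instances, and Section 5 concludes.

## 2. Decomposition of the feasible set and its linearization technique

Fix integers $\nu\ge1$ and $d\ge3$, and assume throughout Sections 2 and 3 that

$$n_q\le\nu,\qquad 1\le r\le\nu .$$

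All polynomial bounds may depend on $\nu$ and $d$. Let $L$ be the binary input length. Polynomials are encoded densely, so their degrees are at most $L$. A rational object is *short* if its encoding length is bounded by an explicit polynomial in $L$.

We assume that $A$ and $b$ are integral and that $A$ has no zero row. The polyhedron $P=\{x\in\mathbb R^n\mid Ax\le b\}$ is bounded, since otherwise it would have an integral recession direction and $\chi$ would be unbounded. Let $Y=B\chi$ be the set of outputs. Let $z(x)$ denote the last $n_q$ coordinates of $x$, and put $B^{-1}C=\{x\mid Bx\in C\}$.

We use two standard facts.

- An MILP with a fixed number of integer variables and any number of continuous variables can be solved in polynomial time [17].
- In fixed dimension, an arrangement of rational hyperplanes has polynomially many relatively open faces. They can be listed, each with a sample point, in polynomial time [11].

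**Definition 2.1.** *A rational polynomial $g$ on $\mathbb R^r$ is admissible if it has degree at most $d$, is positive on $Y$, and satisfies one of the following conditions:*

*(a) $n\le\nu$ and $\deg g\le3$;*

*(b) $n\le\nu$ and $g$ is concave on $\operatorname{conv}Y$;*

*(c) $g$ is quasiconvex on $\operatorname{conv}Y$.*

Admissibility is a hypothesis on the input. The algorithm does not need to know which condition holds.

**Lemma 2.1.** *For an admissible $g$, short numbers $\delta,T>0$ with $\delta\le g\le T$ on $Y$ can be computed in polynomial time.*

**Proof.** Since $P$ lies in a cube of short side length, only $\delta$ needs an argument. Let $x^*$ minimize $g(Bx)$ on $\chi$. The polytope $\{x\in P\mid z(x)=z(x^*)\}$ lies in $\chi$ and has short vertices. By Carathéodory's theorem, $Bx^*$ is a convex combination of the images of $r+1$ of these vertices. Hence $g(Bx^*)$ is the minimum, over the standard $r$-simplex, of a polynomial of degree at most $d$ with short coefficients that is positive there.

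An integer polynomial of this kind whose coefficients have at most $\tau$ bits has minimum at least $2^{-c(\tau+1)}$, for an explicit constant $c=c(r,d)$ [16]. Clearing denominators gives $\delta$. □

The next lemma shows that positivity at the feasible points implies a weak form of convexity.

**Lemma 2.2.** *Let $g$ be admissible and put $\psi(x)=g(Bx)$. One can compute in polynomial time a family $\mathcal R_g$ of rational polyhedra covering $\chi$ with the following property. If $R\in\mathcal R_g$, $x,x'\in\chi\cap R$ and $(x+x')/2\in\chi$, then*

$$
\psi\Big(\frac{x+x'}2\Big)\le2\max\{\psi(x),\psi(x')\}.\tag{2.1}
$$

**Proof.** Under (c), inequality (2.1) holds for every $R$. If $n>\nu$, we therefore take $\mathcal R_g=\{P\}$.

Let $n\le\nu$, and put $P_\tau=\{x\mid Ax\le b+\tau\mathbf 1\}$. Choose short numbers $M,\Lambda,\Delta\ge1$ such that $P_1\subseteq[-M,M]^n$, the function $\psi$ is $\Lambda$-Lipschitz on this cube in the maximum norm, and all subdeterminants of $[A\ \ \mathbf 1]$ have absolute value at most $\Delta$. Set

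$$\sigma=\min\Big\{\frac1{2\Delta},\ \frac{\delta}{6M\Delta\Lambda}\Big\}.$$

We first claim that every $w\in P_\sigma$ with $z(w)$ integral satisfies

$$
\|w-w'\|_\infty\le\frac{\delta}{3\Lambda}\quad\text{for some }w'\in\chi.\tag{2.2}
$$

The point $(w,\sigma)$ belongs to the polytope

$$\{(x,\tau)\mid z(x)=z(w),\ Ax\le b+\tau\mathbf 1,\ 0\le\tau\le1\}.$$

By Cramer's rule, each vertex of this polytope has $\tau=0$ or $\tau\ge1/\Delta$. Write $(w,\sigma)$ as a convex combination of vertices. Those with $\tau>0$ have total weight $\beta\le\Delta\sigma<1$. Thus $w=(1-\beta)w'+\beta w''$ with $w'\in\chi$ and $w''\in P_1$. It follows that $\|w-w'\|_\infty\le2M\Delta\sigma$, which proves (2.2). In particular, $\psi(w)\ge2\delta/3>0$.

Next, let $s_j(x)=b_j+\sigma-A_jx$, where $A_j$ is the $j$th row of $A$. On $P$ we have $\sigma\le s_j\le2^J\sigma$ for a polynomially bounded integer $J$. Form the arrangement of all hyperplanes $s_j(x)=2^l\sigma$ with $0\le l\le J$. Let $\mathcal R_g$ consist of the closures of its faces that lie in $P$. These sets cover $P$.

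Take $x,x'$ as in the statement, and let $c=(x+x')/2$. For every $j$ we have $s_j(x')\le2s_j(x)$ and $s_j(x)\le2s_j(x')$. Hence $2x-x'$ and $2x'-x$ lie in $P_\sigma$, and (2.2) applies to both points.

Under (a), interpolation along the line through $x$ and $x'$ gives the identity

$$
16\psi(c)=9\psi(x)+9\psi(x')-\psi(2x-x')-\psi(2x'-x).
$$

The two subtracted values are positive, so (2.1) follows.

Under (b), let $w=2x-x'$ and take $w'$ from (2.2). Then $x=\frac13w+\frac23c$. The point $\tilde x=\frac13w'+\frac23c$ lies in $\operatorname{conv}\chi$ and is within $\delta/(9\Lambda)$ of $x$. By concavity and positivity,

$$\tfrac23\psi(c)\le\psi(\tilde x)\le\psi(x)+\tfrac{\delta}{9}\le\tfrac{10}9\psi(x).$$

This again gives (2.1). □

To make midpoints feasible, we split $\chi$ by residues. For a rational polyhedron $R$, an integer $N\ge1$ and $a\in\{0,\dots,N-1\}^{n_q}$, define

$$\chi(R,N,a)=\{x\in\chi\cap R\mid z(x)\equiv a \pmod N\}.$$

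After the substitution $z(x)=a+Nz'$, linear optimization over this set is an MILP with $n_q$ integer variables. These sets have the following *averaging property*: if $N'$ divides $N$, then the average of any $N'$ points of $\chi(R,N,a)$, with repetitions allowed, belongs to $\chi\cap R$.

**Definition 2.2.** *Put $I_k=[-2^r,2^r]^k$. A frame of a nonempty set $S\subseteq\mathbb R^r$ is a map*

$$\Phi(\lambda)=v_0+\sum_{j=1}^k\lambda_j(v_j-v_0),$$

*where $v_0,\dots,v_k\in S$ are affinely independent and $S\subseteq\Phi(I_k)$. The value $k=0$ is allowed.*

Frames come from the usual greedy construction of a large simplex; compare [17].

**Lemma 2.3.** *Let $S\ne\emptyset$ be given as a finite union of sets of the form $B\chi(R,N,a)$. A frame of $S$ can be computed with $O(r^2)$ MILPs per member of the union, in time polynomial in the length of this description.*

**Proof.** Choose $v_0\in S$. Suppose that $v_0,\dots,v_{j-1}$ are known. Compute a basis of the linear functionals that vanish on $v_i-v_0$ for all $i<j$, and minimize and maximize each of them over $S$. If all are constant on $S$, then $S$ lies in the affine hull of the chosen points, and we stop with $k=j-1$. Otherwise, take a nonconstant one, $\xi_j$, and let $v_j$ maximize $|\xi_j(y-v_0)|$ over $y\in S$. There are at most $r$ stages, so all encoding lengths remain polynomial.

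Let $y=\Phi(\lambda)\in S$. Then $\xi_j(y-v_0)=\sum_{i\ge j}\lambda_i\xi_j(v_i-v_0)$. The choice of $v_j$ gives $|\lambda_j|\le1+\sum_{i>j}|\lambda_i|$. By downward induction, $|\lambda_j|\le2^{k-j}$. □

Let $N_0$ be the least power of two with $N_0\ge d$.

**Theorem 2.1.** *There is a positive integer $\Gamma$, computable from $r$ and $d$ alone, with the following property. Let $g$ be admissible, let $R\in\mathcal R_g$, and let $S$ be a nonempty subset of $B\chi(R,N_0,a)$ on which $g\le t$. Then every frame $\Phi$ of $S$ satisfies*

$$
|g(\Phi(\lambda))-g(\Phi(\lambda'))|\le\Gamma t\,\|\lambda-\lambda'\|_\infty\qquad(\lambda,\lambda'\in I_k).\tag{2.3}
$$

**Proof.** Choose $x^j\in\chi(R,N_0,a)$ with $Bx^j=v_j$. If $2^l\le N_0$, every average of $2^l$ of these points lies in $\chi\cap R$ by the averaging property. For $l\ge1$, such an average is the midpoint of two averages of $2^{l-1}$ points. Induction with (2.1) shows that $\psi$ is at most $2^lt$ there. Consequently,

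$$0<g(\Phi(\lambda))\le N_0t\quad\text{for all }\lambda\in\Sigma_k:=\Big\{\frac{\alpha}{N_0}\ \Big|\ \alpha\in\mathbb Z_{\ge0}^k,\ \sum_j\alpha_j\le N_0\Big\}.$$

The simplex grid $\Sigma_k$ is unisolvent for polynomials of degree at most $N_0$. Hence $g\circ\Phi$ is a combination of the Lagrange basis polynomials of $\Sigma_k$, with coefficients in $(0,N_0t]$. It suffices to choose $\Gamma$ at least $N_0$ times the sum of the Lipschitz constants of these basis polynomials on $I_k$, for every $k\le r$. □

Estimate (2.3) holds at all real points of the parallelepiped $\Phi(I_k)$, and $\Gamma$ does not depend on the coefficients of $g$. This is what will allow merging.

We now turn to linearization. Define

$$Q=\prod_{i=1}^pg_i,\qquad D=pd+\max_i\deg h_i,\qquad\mu=4D^2,\qquad N_1=2r\mu .$$

If the denominators are admissible, then $Q$ and $QF$ are polynomials of degree at most $D$. Write $\|G\|_K=\max_K|G|$, and let $\partial_u$ denote the derivative along the vector $u$.

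**Lemma 2.4.** *Let $C\subseteq\mathbb R^r$ be a rational polytope, and suppose that $K=\operatorname{conv}B\chi(B^{-1}C,N_1,a)$ is nonempty. Every polynomial $G$ of degree at most $D$ satisfies*

$$
\|\partial_uG\|_K\le\mu\|G\|_K\quad(u\in K-K),\qquad\qquad\|G\|_K\le2\|G\|_{Y\cap C}.\tag{2.4}
$$

**Proof.** The first inequality is a form of the multivariate Markov inequality [27]. A univariate polynomial $\phi$ of degree at most $D$ satisfies $|\phi'(0)|\le2D^2\|\phi\|_{[0,1]}$ [3, Theorem 5.1.8]. Thus $|\partial_{v-y}G(y)|\le2D^2\|G\|_K$ for $v,y\in K$. For $u=v-v'$, use $\partial_uG(y)=\partial_{v-y}G(y)-\partial_{v'-y}G(y)$.

For the second inequality, let $y$ maximize $|G|$ on $K$. Write it as a convex combination $y=\sum_{j=0}^r\lambda_jv_j$ of points of $B\chi(B^{-1}C,N_1,a)$. Round $\lambda_1,\dots,\lambda_r$ down to multiples of $1/N_1$, and give the remaining weight to $v_0$. The resulting point $y'$ lies in $K$, and it lies in $Y\cap C$ by the averaging property. Also $y-y'\in(r/N_1)(K-K)$. The first inequality now gives

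$$|G(y)-G(y')|\le\frac{r\mu}{N_1}\|G\|_K=\tfrac12\|G\|_K,$$

so $|G(y')|\ge\frac12\|G\|_K$. □

**Theorem 2.2.** *Let $g_1,\dots,g_p$ be admissible, and let $C$ and $K$ be as in Lemma 2.4. Suppose that $0<Q_0\le Q\le2Q_0$ on $C$, and put*

$$\omega_C=\max_{Y\cap C}F-\min_{Y\cap C}F.$$

*If $y,\bar y\in K$ and $y-\bar y\in\theta(K-K)$, then*

$$
|F(y)-F(\bar y)-\nabla F(\bar y)^\top(y-\bar y)|\le15\mu^2\theta^2\omega_C.\tag{2.5}
$$

**Proof.** After scaling $Q$, we may assume that $Q_0=1$. Let $c$ be the mean of the largest and smallest values of $F$ on $Y\cap C$. Put $E=F-c$ and $G=EQ$. Then $G$ is a polynomial of degree at most $D$, and $|G|\le\omega_C$ on $Y\cap C$.

Fix $u\in K-K$ and denote $\partial_u$ by a prime. Since $K\subseteq C$, Lemma 2.4 gives the following bounds on $K$:

$$|G|\le2\omega_C,\quad|G'|\le2\mu\omega_C,\quad|G''|\le2\mu^2\omega_C,\quad|Q'|\le2\mu,\quad|Q''|\le2\mu^2 .$$

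We have $Q\ge1$ on $K$, as well as

$$E'Q=G'-EQ',\qquad E''Q=G''-2E'Q'-EQ''.$$

Hence $|E|\le2\omega_C$, then $|E'|\le6\mu\omega_C$, and finally $|E''|\le30\mu^2\omega_C$ on $K$. Taylor's formula on the segment from $\bar y$ to $y$ proves (2.5). □

The error in (2.5) is measured by the values of the whole sum at feasible points. Cancellation between the ratios therefore does no harm.

## 3. Global algorithm and its theoretical analysis

The algorithm first covers $Y$ by polytopes on which the denominators are nearly constant. It then linearizes the objective on a mesh in each of them. In this section, the tolerances $\eta$ and $\epsilon$ are reciprocals of positive integers.

### 3.1. Branching and merging method

Let $\Phi$ be a frame of $S$, and let $H$ be a positive integer. Split $I_k$ into cubes of side $1/H$. Their images under $\Phi$ form the *mesh of order $H$*. It covers $S$ and has at most $(2^{r+1}H)^r$ cells.

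Let $g$ be admissible. Choose a cube $\Omega$ of short side length, centered at the origin, that contains $\Phi(I_k)+[-1,1]^r$ for every frame of every subset of $Y$. Let $\Lambda_1\ge1$ be a short Lipschitz constant of $g$ on $\Omega$ in the maximum norm. Set

$$\ell=\frac{16}{\eta},\qquad\rho=\min\Big\{1,\ \frac{\delta}{2\Lambda_1\ell}\Big\}.$$

For a mesh cell $\Pi$, round the coordinates of each vertex up or down to multiples of $\rho$, in all possible ways. Let $[\Pi]$ be the convex hull of the resulting points. Then

$$
\Pi\subseteq[\Pi]\subseteq\Pi+[-\rho,\rho]^r.\tag{3.1}
$$

This rounding serves only to control encoding lengths.

For $R\in\mathcal R_g$ and a residue vector $a$ modulo $N_0$, let $Z=B\chi(R,N_0,a)$. The *branch-and-merge procedure* for $Z$ is as follows.

(i) Set $S=Z$ and $t=T$.

(ii) If $S=\emptyset$, stop. Otherwise, compute a frame of $S$ and its mesh of order $\Gamma\ell$.

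(iii) For each mesh cell $\Pi$, evaluate $g$ at one vertex of $[\Pi]$. If the value exceeds $t/4$, output $[\Pi]$. Otherwise, call $[\Pi]$ *low*.

(iv) Replace $S$ by the intersection of $Z$ with the union of the low cells of this round. Replace $t$ by $t/2$, and return to (ii).

The low cells are never subdivided separately. Their feasible points are merged into one set, which receives one new frame. As a result, the same bound on the number of cells holds in every round.

### 3.2. Output space branch-and-merge algorithm

**Step 0.** Let $\mathcal G=\{g_1,\dots,g_p\}$. If the numerators are also assumed to be admissible, add them to $\mathcal G$. Set

$$\eta=\frac1{3p},\qquad H=\Big\lceil\frac{6r\mu}{\sqrt\epsilon}\Big\rceil .$$

**Step 1.** For each $g\in\mathcal G$, run the branch-and-merge procedure for every $R\in\mathcal R_g$ and every residue vector modulo $N_0$. Let $\mathcal C_g$ be the family of all cells that are output.

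**Step 2.** Form the arrangement of all hyperplanes that occur in the inequality descriptions of these cells, over all $g\in\mathcal G$. Keep each face that lies in some member of $\mathcal C_g$ for every $g\in\mathcal G$. Let $\mathcal C$ be the family of closures of the kept faces.

**Step 3.** For each $C\in\mathcal C$ and each residue vector $a$ modulo $N_1$, let $X=\chi(B^{-1}C,N_1,a)$. If $X\ne\emptyset$, compute a frame of $BX$ and its mesh of order $H$. For each mesh cell $\Pi$, look for $\bar x\in X$ with $B\bar x\in\Pi$. If there is one, solve

$$
\min\{\nabla F(B\bar x)^\top Bx\mid x\in X,\ Bx\in\Pi\}\tag{3.2}
$$

and record an optimal solution.

**Step 4.** Return a recorded point $\hat x$ with the least value of $f$.

### 3.3. Theoretical analysis

Theorem 3.1 concerns Steps 1 and 2, and it applies to any list of admissible polynomials. Theorem 3.2 gives the guarantees of the full algorithm.

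**Theorem 3.1.** *Fix $\nu$ and $d$, and let $n_q,r\le\nu$. Let $\mathcal G$ be any finite nonempty list of admissible polynomials, and let $\eta$ be any tolerance. In time polynomial in the input length and $1/\eta$, Steps 1 and 2 compute a family $\mathcal C$ of rational polytopes that covers $Y$ and satisfies*

$$
0<\max_Cg\le(1+\eta)\min_Cg\qquad(C\in\mathcal C,\ g\in\mathcal G).\tag{3.3}
$$

**Proof.** Consider one run of the branch-and-merge procedure. We show that the following statements hold whenever (ii) is reached:

- $g\le t$ on $S$;
- every point of $Z\setminus S$ lies in a cell that has already been output.

Both hold initially. Suppose that they hold and that $S\ne\emptyset$. Then $t\ge\delta$. By Theorem 2.1, the values of $g$ on a mesh cell $\Pi$ differ by at most $t/\ell$. By (3.1), its values on $[\Pi]$ differ by at most

$$
\frac t\ell+2\Lambda_1\rho\le\frac{2t}\ell=\frac{\eta t}8\le\frac t8.\tag{3.4}
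$$

If $[\Pi]$ is output, then $g\ge t/4-t/8=t/8$ on it. Together with (3.4), this shows that $g$ satisfies the inequality in (3.3) on $[\Pi]$.

If $[\Pi]$ is low, then $g\le t/4+t/8<t/2$ on it. So the first statement is preserved. A point of $Z$ that was not covered in an earlier round belongs to $S$, and hence to a cell of this round. Either that cell is output, or the point belongs to the new set $S$. So the second statement is preserved as well.

The set $S$ is empty once $t<\delta$. The procedure therefore stops after at most $1+\log_2(T/\delta)$ rounds, and its output covers $Z$. Each round creates at most $(2^{r+1}\Gamma\ell)^r$ cells.

Every rounded cell is the convex hull of at most $4^r$ points of $\rho\mathbb Z^r\cap\Omega$. It thus has an inequality description of length polynomial in $L$ and $\log\ell$, with a bound that does not depend on the round. The set $S$ is described by $Z$ and the low cells of the preceding round alone. By Lemma 2.3, each round takes polynomial time. There are $|\mathcal R_g|N_0^{n_q}$ runs for each $g$. Hence Step 1 takes polynomial time, and every family $\mathcal C_g$ covers $Y$.

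The arrangement in Step 2 consists of polynomially many hyperplanes in the fixed dimension $r$. Each face is contained in, or disjoint from, each cell, and its sample point decides which. If $y\in Y$, then $y$ lies in a member of every $\mathcal C_g$, so the face containing $y$ is kept. Finally, the cells are closed, so the closure of a kept face lies in a member of every $\mathcal C_g$. This proves (3.3). □

**Theorem 3.2.** *Fix $\nu$ and $d$. Consider problem (NFP) with $n_q,r\le\nu$, admissible denominators and arbitrary polynomial numerators. The algorithm runs in time polynomial in $L$ and $1/\epsilon$. It solves at most $L^{O(1)}\epsilon^{-r/2}$ MILPs, each with $n_q$ integer variables, and returns $\hat x\in\chi$ with*

$$
f(\hat x)-f_{\min}\le\epsilon\,(f_{\max}-f_{\min}).\tag{3.5}
$$

*If the numerators are admissible and are included in $\mathcal G$, then also*

$$
f(\hat x)\le(1+\epsilon)f_{\min}.\tag{3.6}
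$$

**Proof.** Let $x^*$ be a minimizer. By Theorem 3.1, there is $C\in\mathcal C$ with $Bx^*\in C$. Since $(1+\eta)^p\le\exp(1/3)<2$, the product $Q$ satisfies the hypothesis of Theorem 2.2 on $C$.

In Step 3 for this $C$, take the set $X$ that contains $x^*$ and a mesh cell $\Pi$ that contains $Bx^*$. Put $K=\operatorname{conv}BX$. Let $\bar x$ be the point found for $\Pi$, and let $\tilde x$ be the recorded solution of (3.2). Every feasible point $x$ of (3.2) satisfies

$$Bx-B\bar x=\sum_{j=1}^k\beta_j(v_j-v_0),\qquad|\beta_j|\le\frac1H.$$

The set $K-K$ is convex and symmetric, and it contains each $v_j-v_0$. Hence $Bx-B\bar x\in(r/H)(K-K)$.

Apply (2.5) with $\theta=r/H$ to $B\tilde x$ and to $Bx^*$. Since $\tilde x$ is optimal for (3.2), we obtain

$$
f(\hat x)\le f(\tilde x)\le f(x^*)+30\mu^2\frac{r^2}{H^2}\,\omega_C\le f_{\min}+\epsilon\,\omega_C.\tag{3.7}
$$

As $\omega_C\le f_{\max}-f_{\min}$, inequality (3.5) follows.

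If the numerators belong to $\mathcal G$, then each ratio is positive on $C$ and varies there by a factor of at most $(1+\eta)^2\le16/9$. The same is true of their sum. Hence $\omega_C\le f_{\min}$, and (3.7) gives (3.6).

Steps 1 and 2 do not depend on $\epsilon$ and take time polynomial in $L$. Step 3 solves at most

$$|\mathcal C|\,N_1^{n_q}\big(O(r^2)+2(2^{r+1}H)^r\big)$$

MILPs. Since $D=O(L)$, this number is at most $L^{O(1)}\epsilon^{-r/2}$. The frames, the mesh cells, the points found, and the values of $F$ and $\nabla F$ at these points all have length polynomial in $L$ and $\log(1/\epsilon)$. The time bound follows from [17]. □

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, one can compute, in time polynomial in the input length and $1/\eta$, a set $X_\eta\subseteq\chi$ with the following property. For every $x\in\chi$ there is $x'\in X_\eta$ such that*

$$(1+\eta)^{-1}\le\frac{g(Bx')}{g(Bx)}\le1+\eta\qquad\text{for all }g\in\mathcal G.$$

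*In particular, if all $h_i$ and $g_i$ are admissible, then minimizing or maximizing $\max_ih_i/g_i$ or $\prod_ih_i/g_i$ over $Y$ has an FPTAS with multiplicative error, with $p$ part of the input.*

**Proof.** For each $C\in\mathcal C$ that meets $Y$, find one point of $\chi\cap B^{-1}C$. The first claim follows from (3.3). For the second, take $\eta=\epsilon/(4p)$, so that $(1+\eta)^{2p}\le1+\epsilon$, and choose the best point of $X_\eta$. □

**Remark 3.1.** Applying (3.5) to $-f$ gives a point of value at least $(1-\epsilon)f_{\max}$ whenever $f\ge0$ on $\chi$. The proof of (3.5) also applies unchanged to $F=h/(g_1\cdots g_p)$ for any polynomial $h$, with $D=pd+\deg h$.

**Remark 3.2.** With constant denominators, Theorem 3.2 recovers the range-relative scheme of [6, 14]. Constants are quasiconvex, so $n_a$ may then be arbitrary. For a fixed number of integer variables, this gives a rank-sensitive version of that scheme, a question raised in [14, Section 4].

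**Remark 3.3.** Theorem 3.1 also implies the polynomial solvability of bounded integer cubic minimization in fixed dimension, first proved in [2]. Let $n_a=0$ and $B=I$, and let $\psi$ be a cubic with integer coefficients. Start from a short integer $c<\min_\chi\psi$, and write $\gamma=\min_\chi\psi-c$. Corollary 3.1 with $\eta=1/3$ gives a feasible $x$ with $u:=\psi(x)-c\le4\gamma/3$. If $u\le3$, then $u-\gamma<1$, so $x$ is optimal. Otherwise, increase $c$ by $\lfloor u/2\rfloor$ and repeat. The new gap is positive and at most $2\gamma/3$.

## 4. Hard instances

This section shows that the degree bound, the positivity assumption and the bound on $n$ in Definition 2.1(a) are all needed. It also shows that the dependence on $1/\epsilon$ cannot be made polylogarithmic.

**Theorem 4.1.** *Assume P ≠ NP. For every fixed $\epsilon\in(0,1)$, no polynomial-time algorithm finds a feasible point satisfying (3.5) in any of the following classes, each with $p=1$ and $h_1=-1$:*

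*(i) $n=n_q=r=2$, and $g_1$ has degree four and is positive on $\mathbb R^2$;*

*(ii) $n=n_q=r=2$, and $g_1$ is quadratic and has no zero on $Y$, but may change sign;*

*(iii) $n_q=0$, $r=2$, $n_a$ is unrestricted, and $g_1$ is a concave quadratic that is positive on $Y$.*

*Moreover, let $n=n_q=r=2$, $p=2$ and $h_1=h_2=1$, with quadratic denominators that are positive on $Y$. Then neither (3.5) nor (3.6) can be achieved in time polynomial in $L$ and $\log(1/\epsilon)$.*

**Proof.** Given positive integers $\alpha,\beta,\gamma$ with $\gamma\ge2$, it is NP-complete to decide whether $u^2\equiv\alpha\pmod\beta$ for some positive integer $u<\gamma$ [12, 19]. Take $B=I$ and

$$\chi=\{(u,v)\in\mathbb Z^2\mid1\le u\le\gamma-1,\ -\alpha\le v\le\gamma^2\},\qquad e(u,v)=u^2-\alpha-\beta v.$$

The answer is yes exactly when $e$ has a zero on $\chi$. Choose an integer $W\ge1+2/(1-\epsilon)$, and put $\zeta=1/(W-1)\le(1-\epsilon)/2$.

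For (i), take $g_1=1+We^2$. For (ii), take $g_1=1+We$. In both cases $f=-1$ at the zeros of $e$, and $|f|\le\zeta$ at all other feasible points. If a zero exists, then (3.5) gives

$$
f(\hat x)\le(1-\epsilon)f_{\min}+\epsilon f_{\max}\le-2\zeta+\epsilon\zeta<-\zeta.\tag{4.1}
$$

Hence $e(\hat x)=0$, and the algorithm decides the congruence.

For the last assertion, choose a short integer $U\ge2$ with $|e|\le U/2$ on $\chi$, and put

$$f=\frac1{U+e}+\frac1{U-e}=\frac{2U}{U^2-e^2}.$$

On $\chi$ we have $2/U\le f\le8/(3U)$. The value is $2/U$ at the zeros of $e$, and at least $2/U+2/U^3$ elsewhere. If a zero exists, either guarantee with $\epsilon=1/(2U^2)$ gives $f(\hat x)\le2/U+1/U^3$. Again $e(\hat x)=0$.

For (iii), we use a variant of Matsui's construction [21]. Let positive integers $a_1,\dots,a_k$ with sum $\alpha$ be an instance of the NP-complete partition problem [12]. Let $\chi$ be the polytope in the continuous variables $u_i$ and $u_{ij}$, $j<i$, defined by

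$$0\le u_i\le1,\qquad\sum_ia_iu_i=\frac\alpha2,\qquad\max\{0,u_i+u_j-1\}\le u_{ij}\le\min\{u_i,u_j\}.$$

It contains the point with $u_i=1/2$ and $u_{ij}=1/4$. Define

$$y_1=\sum_i9^{2i}u_i+2\sum_{j<i}9^{i+j}u_{ij},\qquad y_2=\sum_i9^iu_i,\qquad e=y_1-y_2^2 .$$

Let $\kappa_i=\min\{u_i,1-u_i\}$. Both $u_{ij}$ and $u_iu_j$ lie in $[0,u_i]\cap[u_i+u_j-1,u_j]$, so they differ by at most $\kappa_i$. Therefore

$$e=\sum_i9^{2i}u_i(1-u_i)+2\sum_{j<i}9^{i+j}(u_{ij}-u_iu_j)\ge\sum_i9^{2i}\kappa_i\Big(\frac12-\frac14\Big)\ge\sum_i\kappa_i .$$

Thus $g_1=1+2W\alpha e$ is a concave quadratic in $(y_1,y_2)$ and is at least $1$ on $Y$.

If a partition exists, then $e$ vanishes at the corresponding point, so $f_{\min}=-1$ and $f_{\max}<0$. As in (4.1), we get $f(\hat x)<-\zeta$, which implies $e<1/(2\alpha)$ at $\hat x$. Rounding each $u_i$ to the nearest integer then changes $\sum_ia_iu_i$ by less than $1/2$. The rounded sum is an integer at distance less than $1/2$ from $\alpha/2$, so it equals $\alpha/2$. Hence rounding $\hat x$ yields a partition whenever one exists. □

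**Remark 4.1.** For quartics, the covering theorem fails without any complexity assumption. Let $g=1+(x_2-x_1^2)^2$ on the integer points of $[0,U]\times[0,U^2]$. The points $(j,j^2)$ have value $1$, while the midpoint of two of them has value $1+(j-j')^4/16$. A polytope satisfying (3.3) with $\eta=1$ therefore contains at most three of these points. So at least $(U+1)/3$ polytopes are needed, which is exponential in the input length.

**Table 1.** Complexity of guarantee (3.5), with $p$ and the numerators unrestricted. In both columns $r\ge2$ is fixed.

| Denominators | $n\ge2$ fixed | $n_q\ge2$ fixed, $n_a$ arbitrary |
|---|---|---|
| Positive, quasiconvex, fixed degree | FPTAS | FPTAS |
| Positive, concave, fixed degree at least two | FPTAS | NP-hard |
| Positive, degree at most three | FPTAS | NP-hard |
| Positive, degree four | NP-hard | NP-hard |
| Nonvanishing, degree two | NP-hard | NP-hard |

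## 5. Conclusions

In fixed dimension, mixed-integer sums of arbitrarily many polynomial ratios have a range-relative FPTAS when the denominators are positive at the feasible points and have degree at most three. Unless P = NP, this degree is the largest possible. The algorithm uses only linear subproblems. It avoids an exponential search tree by merging the cells on which a denominator is small before it branches again.

The results concern worst-case complexity. The constants and exponents grow quickly with $\nu$ and $d$, and we have not tested the algorithm numerically. It remains open whether merging is useful in practical branch-and-bound codes, and what the best exponent of $1/\epsilon$ is.
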